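# Conditioning and Upper-Lipschitz Inverse Subdifferentials along Lines and Finite-Dimensional Subspaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a lower-semicontinuous convex function on a Banach space, growth away from the solution set $S$ is known to be equivalent to an upper-Lipschitz estimate for the inverse subdifferential, with one modulus for all linear perturbations. We ask when it suffices to have an asymptotic form of this estimate on each $k$-dimensional subspace of perturbations, with constants depending arbitrarily on the subspace. For $k=1$, and for any $k$ when $S$ is bounded, this suffices for all such functions if and only if $S$ is cut out of its closed affine hull by finitely many convex cylinders with bases of dimension at most $k$. In particular, lines suffice exactly when $S$ is a generalized polyhedron. For growth on bounded sets, we obtain the corresponding characterization for all $S$ and $k$. Sufficiency extends to nonconvex functions bounded below, provided that $S$ is convex.

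**Key Words.** Conditioning, upper-Lipschitz property, subdifferentials, uniform boundedness, generalized polyhedra.

## 1. Introduction

Consider the problem
$$\min f(x),\qquad x\in X,$$
where $X$ is a Banach space and $f$ is lower semicontinuous (l.s.c.), with nonempty solution set $S$. Convergence rates for proximal and descent methods usually rest on one of two estimates. The first is $\psi$-conditioning,
$$f(x)\ge \inf f+\psi(d(x,S)),\qquad \forall x\in X. \tag{1}$$
The second is the upper $\varphi$-Lipschitz property of the inverse subdifferential,
$$\varphi(d(x,S))\le\|v\|,\qquad \forall v\in X^*,\ \forall x\in(\partial f)^{-1}(v). \tag{2}$$

Extending work of Zhang and Treiman (Ref. 1), Cornejo, Jourani, and Zălinescu (Ref. 2, Theorem 5.2) proved that (1) and (2) are equivalent for convex $f$, with explicit rules for passing between $\varphi$ and $\psi$. The sharp rule $\psi(t)=\int_0^t\varphi$ follows from the work of Corvellec and Motreanu (Ref. 3) and of Azé and Corvellec (Ref. 4). Local versions for quadratic growth are given in Refs. 5–7. Domínguez Corella and Lê (Ref. 8) characterize power growth at a strict minimizer of a nonconvex function through the minimizers of the functions $f-v$.

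These results require one modulus for all directions of perturbation, or for a dense set of them. However, the study of a parametric problem $\min(f-tu)$ gives constants that depend on $u$. Uniformity is known to be automatic in some special cases. Borwein and Noll (Ref. 9) obtain it by a category argument for the second-order difference quotients of a continuous convex function; by conjugacy, this concerns a unique minimizer and quadratic growth. For linear growth, the basic constraint qualification implies its uniform version when the normal cone is a finite-dimensional polyhedron (Ref. 10).

Here we determine the solution sets for which uniformity can be dropped. Fix a rate, such as the Lipschitz rate, or the Hölder rate with unspecified exponent. Assume that an asymptotic form of (2) holds at this rate on each subspace $V\subset X^*$ of dimension at most $k$. The constant, the radius of validity, and the Hölder exponent may all depend on $V$. Our main result, Theorem 5.1, states the following for l.s.c. convex functions with a given solution set $S$.

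* Let $k=1$, or let $S$ be bounded. The assumption is equivalent to global conditioning at the corresponding rate, for all such functions, if and only if $S$ is $k$-cylindrical (Definition 3.1).
* For arbitrary $S$ and $k$, the assumption implies conditioning at that rate on bounded sets, for all such functions, if and only if $S$ is boundedly $k$-cylindrical.

The same holds if one controls only a single minimizing sequence of each perturbed problem. Sufficiency needs the convexity of $S$, but not that of $f$. Necessity rests on a geometric result, Theorem 3.1, whose case $k=1$ is essentially due to Banakh and Hetman (Ref. 11).

## 2. Background

Throughout, $X\neq\{0\}$ is a real Banach space with closed unit ball $B_X$, and $S\subset X$ is nonempty, closed, and convex. We write $A$ for the closed affine hull of $S$ and $\sigma_S$ for its support function. For an integer $k\ge1$, $\mathcal V_k$ is the family of subspaces of $X^*$ of dimension at most $k$.

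For a subspace $V\subset X^*$, put
$$d_V(x)=\sup\{\langle u,x\rangle-\sigma_S(u)\mid u\in V,\ \|u\|\le1\},$$
$$C_V=\{x\in X\mid \langle u,x\rangle\le\sigma_S(u),\ \forall u\in V\}.$$
The function $d_V$ is nonnegative and 1-Lipschitz, and it vanishes exactly on $C_V$. For $V=X^*$, it equals $d(\cdot,S)$ and the supremum is attained. For $V\in\mathcal V_k$, the set $C_V$ is a cylinder circumscribed about $S$, with a base of dimension at most $k$.

A *gauge* is a bounded, nondecreasing, left-continuous function $\varphi:\mathbb R_+\to\mathbb R_+$ that vanishes exactly at $0$. We always write
$$\varphi(\infty)=\sup\varphi,\qquad \psi(t)=\int_0^t\varphi(s)\,ds.$$
A *scale* is a sequence of gauges $\{\varphi_m\}$ such that $\varphi_{m+1}(t)\le\frac12\varphi_m(t/2)$; their integrals are denoted by $\psi_m$. Both sequences decrease with $m$, $\varphi_m(\infty)\to0$, and
$$\psi_m(t)\ge (t/2)\varphi_m(t/2)\ge t\varphi_{m+1}(t). \tag{3}$$
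By iteration, for every $m$ and $c>0$ there is $m'$ such that
$$\varphi_{m'}(t)\le c\,\varphi_m(ct),\qquad \psi_{m'}(t)\le\psi_m(ct),\qquad\forall t\ge0. \tag{4}$$

A scale describes a rate without fixing its constants. Each gauge $\varphi$ generates the scale $2^{-m}\varphi(2^{-m}t)$. The choice $\varphi(t)=\min\{t,1\}$ gives Lipschitz estimates and quadratic growth near $S$, while $\varphi=1$ on $]0,\infty[$ gives linear growth. The scale $2^{-m}\min\{2^{-m}t,1\}^m$ gives Hölder estimates with unspecified exponent.

Functions $f:X\to\mathbb R\cup\{\infty\}$ are proper. We call $f$ $\psi$-*conditioned on* $Q$ if $\inf f$ is finite and the inequality in (1) holds on $Q$.

As in Ref. 2, $\partial$ is an abstract subdifferential. We use three of its properties:

* it is the usual subdifferential on l.s.c. convex functions;
* $0\in\partial f(x)$ at every local minimizer $x\in\operatorname{dom}f$;
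* $\partial(f+g)\subset\partial f+\partial g$ if $f$ is l.s.c. and $g$ is convex and continuous.

With the Ekeland principle (Ref. 12), they give the following. If $f$ is l.s.c., $f-v$ is bounded below, $x\in\operatorname{dom}f$, and $\epsilon>0$, then there is $y$ such that
$$(f-v)(y)+\epsilon\|y-x\|\le(f-v)(x),\qquad d(v,\partial f(y))\le\epsilon. \tag{5}$$

## 3. Cylindrical Sets: Error Estimates and Hidden Sequences

**Definition 3.1.** The set $S$ is $k$-*cylindrical on* $Q\subset X$ if there are finitely many $V_1,\dots,V_N\in\mathcal V_k$ such that
$$Q\cap A\cap C_{V_1}\cap\dots\cap C_{V_N}\subset S.$$
It is $k$-*cylindrical* if this holds for $Q=X$, and *boundedly* $k$-*cylindrical* if this holds for each bounded $Q$.

**Example 3.1.** The 1-cylindrical sets are the generalized polyhedra of Ref. 13, that is, the intersections of a closed affine subspace with finitely many closed half-spaces. Singletons are among them. Every $S$ of dimension at most $k$ is $k$-cylindrical, and every finite product of planar discs is 2-cylindrical.

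The Euclidean ball of $\mathbb R^n$ is not $k$-cylindrical for $k<n$. Indeed, if the unit vector $e$ lies in no $V_i$, then $(1+\epsilon)e$ lies in every $C_{V_i}$ for small $\epsilon>0$.

**Proposition 3.1.** Assume one of the following:

(a) $S$ is boundedly $k$-cylindrical and $Q$ is bounded;

(b) $S$ is $k$-cylindrical, $Q=X$, and either $k=1$ or $S$ is bounded.

Then, there are $V_1,\dots,V_N\in\mathcal V_k$ and $c>0$ such that
$$d(x,S)\le c\max\{d(x,A),d_{V_1}(x),\dots,d_{V_N}(x)\},\qquad\forall x\in Q. \tag{6}$$

**Proof.** We show first that $S$ has nonempty interior in $A$. Take an open ball $Q_0$ meeting $S$ and subspaces $V_i$ associated with $Q_0$ by Definition 3.1. Put $C=A\cap\bigcap_iC_{V_i}$, and let $\pi:A\to(\sum_iV_i)^*$ be the evaluation map. Then $C=\pi^{-1}(\pi(C))$, and the convex set $\pi(C)$ affinely spans the finite-dimensional set $\pi(A)$. Hence, the interior of $C$ in $A$ is nonempty. It is therefore dense in $C$ and meets $Q_0$, where $C$ and $S$ coincide.

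After a translation, $A$ is a closed subspace $Y$, and $0$ is interior to $S$ in $Y$.

In case (a), let $Q\subset RB_X$, and take subspaces $V_i$ associated with $3RB_X$. Let $V_i'$ be a complement of $V_i\cap Y^\perp$ in $V_i$. Since $\sigma_S(u)$ dominates a positive multiple of $\|u|_Y\|$, there is $c_1$ with $\|u\|\le c_1\sigma_S(u)$ on each $V_i'$. For $y\in Y\cap3RB_X$ and $\eta=\max_id_{V_i}(y)$, we obtain
$$\langle u,y\rangle\le(1+c_1\eta)\sigma_S(u)$$
for $u\in V_i'$, and hence for $u\in V_i$. Thus, $y'=y/(1+c_1\eta)$ belongs to $S$, and
$$d(y,S)\le c_1\|y'\|\,\eta\le c_2\max_id_{V_i}(y), \tag{7}$$
with $c_2=3Rc_1$.

In case (b), take subspaces $V_i$ associated with $X$. If $S$ is bounded, the same argument bounds $d(y,S)$ by $c_2\max_id_{V_i}(y)$ on all of $Y$, because $y'\in S$. If $k=1$, then $S$ is defined in $Y$ by finitely many inequalities $\langle u_j,y\rangle\le\sigma_S(u_j)$, with unit vectors $u_j\in\bigcup_iV_i$. By the Hoffman theorem (Ref. 14), the distance to a nonempty polyhedron in finite dimensions is at most a constant times the largest constraint violation. Applying it on a complement in $Y$ of the common kernel of the $u_j$ gives the same bound on $Y$.

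Finally, for $x\in Q$, choose $y\in Y$ with $\|x-y\|\le2d(x,Y)$. Then $\|y\|\le3\|x\|$, so the bound applies to $y$. As $d(\cdot,S)$ and the $d_{V_i}$ are 1-Lipschitz, (6) follows. $\square$

For the converse we need a lemma in the spirit of the transversal theorem of Keller and Perles (Ref. 15).

**Lemma 3.1.** Let $Y$ be a normed space, and let $E\subset D\subset Y^*$ with $D$ bounded. Suppose that $E$ is not covered by finitely many subspaces of dimension at most $k$. Then, there are points $w_j\in E$ and relatively weak\*-open sets $O_j\subset D\setminus\{0\}$, with $w_j\in O_j$, such that each subspace of dimension at most $k$ meets $O_j$ for only finitely many $j$.

**Proof.** *Step 1.* There is a sequence $\{w_j\}\subset E$ of which any $k+1$ terms are linearly independent. This is clear if $E$ spans an infinite-dimensional space. Otherwise, let $W$ be a subspace of least dimension such that $E\cap W$ has no finite cover as above. Then $\dim W>k$, and by minimality $E\cap W$ is not covered by finitely many proper subspaces of $W$. It suffices to choose $w_j\in E\cap W\setminus\{0\}$ outside all proper subspaces of $W$ spanned by earlier terms.

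*Step 2.* By separability, there are unit vectors $y_i\in Y$ such that no nonzero element of $\operatorname{span}\{w_j\}$ vanishes at all of them. Define
$$T:Y^*\to\ell_2,\qquad Tw=(2^{-i}\langle w,y_i\rangle)_i.$$
This map is weak\*-to-norm continuous on $D$, and any $k+1$ of the vectors $h_j=Tw_j$ are independent.

Put $H_0=\{0\}$. Given a subspace $H_i\subset\ell_2$ of dimension $i\le k$, discard the finitely many $h_j$ that it contains. Let $P_i$ be the orthogonal projection onto $H_i^\perp$, and put
$$q_j^i=P_ih_j/\|P_ih_j\|.$$
If $\{q^i_j\}_j$ has no norm-convergent subsequence, stop. Otherwise, pass to such a subsequence, and let $H_{i+1}$ be spanned by $H_i$ and the limit. Stop also when $H_{k+1}$ has been defined.

Let $l\le k$ be the last index for which $P_l$ was used. Renumber the remaining terms, and put
$$\epsilon_j=\|P_lh_j\|/j,\qquad O_j=\{w\in D\mid\|Tw-h_j\|<\epsilon_j\}.$$
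We have $\epsilon_j\le\|P_ih_j\|/j$ for all $i\le l$. In particular, $0\notin O_j$.

*Step 3.* Let $L\subset\ell_2$ be a finite-dimensional subspace which, for infinitely many $j$, contains a point $h'_j$ with $\|h_j'-h_j\|<\epsilon_j$. Suppose that $i\le l$ and $H_i\subset L$. Then $P_ih_j'/\|P_ih_j\|$ lies in $L$ and is within $1/j$ of $q_j^i$. So a subsequence of $\{q_j^i\}_j$ converges to a point of $L$. Consequently, $H_{i+1}$ was defined and $H_{i+1}\subset L$.

By induction, $l=k$ and $\dim L\ge k+1$. Since $T$ does not increase dimension, the lemma follows. $\square$

**Theorem 3.1.** If $S$ is not $k$-cylindrical, there is a sequence $\{x_j\}\subset X\setminus S$ such that $d(x_j,S)\to0$ and
$$\text{for each }V\in\mathcal V_k,\quad x_j\in C_V\ \text{ for all large } j. \tag{8}$$
If $S$ is not boundedly $k$-cylindrical, the sequence can be taken bounded.

**Proof.** *Case 1: $S$ has empty interior in $A$.* For $z\in S$ and $n\ge1$, choose $x(z,n)\in A\setminus S$ within $1/n$ of $z$. Choose also a countable set $Z(z,n)\subset S$ whose closed affine hull contains $x(z,n)$. By iteration, we obtain a nonempty countable set $Z=\{e_1,e_2,\dots\}\subset S$ that is closed under midpoints and contains $Z(z,n)$ for all $z\in Z$ and all $n$.

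As in the construction of quasi-relative interior points (Ref. 16), put
$$\bar z=\sum_i\lambda_ie_i,\qquad \lambda_i>0,\quad\sum_i\lambda_i=1,\quad\sum_i\lambda_i\|e_i\|<\infty.$$
The closure of $Z$ is convex, so there are $z_j\in Z$ with $z_j\to\bar z$. Then $x_j=x(z_j,j)\to\bar z\in S$.

Let $V\in\mathcal V_k$, let $\pi:X\to V^*$ be the evaluation map, and let $K$ be the closure of $\pi(Z)$. If $u\in V$ attains its maximum over $K$ at $\pi(\bar z)$, then $u$ is constant on $Z$, because all $\lambda_i$ are positive. Hence, $\pi(\bar z)$ lies in the relative interior of the convex set $K$. The points $\pi(x_j)$ lie in the affine hull of $K$ and tend to $\pi(\bar z)$. So they lie in $K$ for large $j$, which gives (8).

*Case 2: $S$ has nonempty interior in $A$.* We may assume that $A$ is a subspace $Y$ and that $0$ is interior to $S$ in $Y$. The polar
$$D=\{w\in Y^*\mid\sigma_S(w)\le1\}$$
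is weak\*-compact. Let $Q$ be a ball centered at $0$ on which $S$ is not $k$-cylindrical, if there is one, and let $Q=X$ otherwise. Let $E$ be the set of extreme points $w$ of $D$ such that $\langle w,p\rangle=1$ for some $p\in S\cap Q$.

Take $y\in Q\cap Y\setminus S$. The number $\gamma=\max_{w\in D}\langle w,y\rangle$ exceeds $1$ and is attained at an extreme point $w$. As $y/\gamma\in S\cap Q$, we have $w\in E$ and $\langle w,y\rangle>\sigma_S(w)$. If $E$ were covered by finitely many subspaces of dimension at most $k$, extending their bases to $X$ would therefore make $S$ $k$-cylindrical on $Q$. Thus, Lemma 3.1 applies and gives $w_j$ and $O_j$.

By the Choquet lemma (Ref. 17, Chapter 3), the open slices containing an extreme point of a compact convex set form a neighborhood base at that point. Since $0\in D\setminus O_j$, we may shrink and normalize such a slice to obtain $z_j\in Y$ with
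$$w_j\in\{w\in D\mid\langle w,z_j\rangle>1\}\subset O_j.$$
Take $p_j\in S\cap Q$ with $\langle w_j,p_j\rangle=1$. Choose $x_j\neq p_j$ on the segment $[p_j,z_j]$, within $1/j$ of $p_j$. Then $\langle w_j,x_j\rangle>1$, so $x_j\notin S$. The sequence is bounded if $Q$ is.

Suppose that $x_j\notin C_V$. Then $\langle u,x_j\rangle>\sigma_S(u)$ for some $u\in V$. We have $u|_Y\ne0$, so $\sigma_S(u)>0$ and $w=u|_Y/\sigma_S(u)\in D$. Since $\langle w,x_j\rangle>1\ge\langle w,p_j\rangle$, we get $\langle w,z_j\rangle>1$. Thus, the subspace $V|_Y$ meets $O_j$. For $V\in\mathcal V_k$, this occurs for only finitely many $j$. $\square$

**Remark 3.1.** Banakh and Hetman (Ref. 11) show that a closed convex set which is not polyhedral in its closed linear hull admits infinitely many exterior points whose connecting segments all meet the set. This yields (8) for $k=1$. The proof above does not use their theorem.

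## 4. Conditioning along Subspaces: Nonconvex Case

The set $(\partial f)^{-1}(v)$ may be empty at all nonzero points of a line. For this reason, we state (2) on subsets of $X^*$ in terms of sequences.

**Definition 4.1.** Let $f$ be bounded below, let $\varphi$ be a gauge, and let $C\subset X^*$. Consider the inequality
$$\varphi\big(\liminf_{n}d(x_n,S)\big)\le\|v\|. \tag{9}$$

(a) $(\partial f)^{-1}$ is *asymptotically upper $\varphi$-Lipschitz on* $C$ if (9) holds whenever $v\in C$ and $d(v,\partial f(x_n))\to0$.

(b) $f$ is $\varphi$-*stable on* $C$ if, for each $v\in C$ with $\sigma_S(v)<\infty$ and $\|v\|<\varphi(\infty)$, some minimizing sequence of $f-v$ satisfies (9).

Since $\varphi$ is nondecreasing and left-continuous, property (a) with $C=X^*$ is exactly (2). We begin with the information carried by one half-line.

**Proposition 4.1.** Let $f$ be bounded below, and let $u\in X^*$ satisfy $\|u\|=1$ and $\sigma_S(u)<\infty$.

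(a) If $f$ is $\varphi$-stable on $\Lambda u$ for a dense subset $\Lambda$ of $\mathbb R_+$, then
$$f(x)\ge\inf f+\psi\big([\langle u,x\rangle-\sigma_S(u)]_+\big),\qquad\forall x\in X.$$

(b) If $f$ is l.s.c. and $(\partial f)^{-1}$ is asymptotically upper $\varphi$-Lipschitz on $\mathbb R_+u$, then $f$ is $\varphi$-stable on $\mathbb R_+u$.

**Proof.** Assume that $\inf f=0$, and put $g(t)=f^*(tu)-t\sigma_S(u)$ for $t\ge0$. This function is convex and l.s.c., with $g(0)=0$. If $f$ is $\varphi$-stable on $\{tu\}$, then
$$g(t)\le g(s)+(t-s)r\qquad\text{whenever }0\le s\le t<\varphi(r). \tag{10}$$
Indeed, by (9), $f-tu$ has a minimizing sequence with $d(x_n,S)<r$, and along it
$$t\langle u,x_n\rangle-f(x_n)\le f^*(su)+(t-s)(\sigma_S(u)+r).$$

(a) Suppose that $r=\langle u,x\rangle-\sigma_S(u)>0$. Take $0<r_1<\dots<r_N=r$, and take $0=t_0\le t_1\le\dots\le t_N$ with $t_i\in\Lambda$ and $t_i<\varphi(r_i)$ for $i\ge1$. By (10),
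$$f(x)\ge t_Nr-g(t_N)\ge t_Nr_N-\sum_{i=1}^N(t_i-t_{i-1})r_i=\sum_{i=1}^{N-1}t_i(r_{i+1}-r_i).$$
Letting $t_i\to\varphi(r_i)$ and then refining the partition, we get $f(x)\ge\psi(r)$.

(b) Suppose that $g(t)<\infty$. Applying (5) with $\epsilon=1/n$ to a minimizing sequence of $f-tu$ gives a minimizing sequence with $d(tu,\partial f(x_n))\to0$. So $f$ is $\varphi$-stable on $\{tu\}$. It remains to show that $\tau=\sup\{t\mid g(t)<\infty\}$ is at least $\varphi(\infty)$.

If not, choose $r$ with $\varphi(r)>\tau$. By (10), $g(t)\le tr$ for $0\le t<\tau$. Lower semicontinuity and $g(0)=0$ give $g(\tau)<\infty$. By the hypothesis at $v=\tau u$, there is $\epsilon>0$ such that $d(v,\partial f(y))\le\epsilon$ implies $d(y,S)<r$. Hence, by (5), for all $x$,
$$(f-v)(x)-\inf(f-v)\ge\epsilon\,(d(x,S)-r)\ge\epsilon\,(\langle u,x\rangle-\sigma_S(u)-r).$$
Thus, $g(\tau+\epsilon)<\infty$, a contradiction. $\square$

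Taking the supremum over $u$, we see that $\varphi$-stability on a subspace $V$ gives $f\ge\inf f+\psi\circ d_V$. For $V=X^*$ and convex $S$, this recovers the sharp estimate of Refs. 3–4. We now let the gauge depend on $V$.

**Theorem 4.1.** Let $f$ be bounded below, and let $\{\varphi_m\}$ be a scale. Suppose that, for each $V\in\mathcal V_k$, there is $m=m(V)$ such that
$$f(x)\ge\inf f+\psi_m(d_V(x)),\qquad\forall x\in X. \tag{11}$$
This is the case if $f$ is $\varphi_m$-stable on $V$, or if $f$ is l.s.c. and $(\partial f)^{-1}$ is asymptotically upper $\varphi_m$-Lipschitz on $V$.

(a) If $S$ is boundedly $k$-cylindrical, then on each bounded set $f$ is $\psi_m$-conditioned for some $m$.

(b) If $S$ is $k$-cylindrical, and if $k=1$ or $S$ is bounded, then $f$ is $\psi_m$-conditioned on $X$ for some $m$.

(c) The conclusion of (b) holds for every closed convex $S$ if the hypothesis is made for all subspaces $V$ of at most countable dimension.

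**Proof.** The sufficient conditions for (11) come from Proposition 4.1. We may assume that $\inf f=0$ and $0\in S$, so that $A$ is a subspace $Y$. Put
$$F_m=\{u\in Y^\perp\mid f(x)\ge\psi_m(|\langle u,x\rangle|),\ \forall x\in X\}.$$
These sets are closed, convex, and symmetric. For $u\in Y^\perp\setminus\{0\}$, we have $d_{\mathbb Ru}(x)=|\langle u,x\rangle|/\|u\|$. Hence, by (11) and (4), the sets $F_m$ cover the Banach space $Y^\perp$.

By the Baire theorem, some $F_m$ has an interior point, and so contains a ball of $Y^\perp$ of radius $\rho>0$ about $0$. Therefore,
$$f(x)\ge\psi_m(\rho\,d(x,A)),\qquad\forall x\in X. \tag{12}$$

For (a) and (b), take $V_1,\dots,V_N$ from Proposition 3.1. By (4), (11), and (12), for $m$ large,
$$f\ge\psi_m\circ\max\{d(\cdot,A),d_{V_1},\dots,d_{V_N}\}.$$
The conclusion follows from (6) and (4).

For (c), suppose that for every $m$ there is $x_m$ with $f(x_m)<\psi_m(d(x_m,S))$. Choose $u_m$ with $\|u_m\|\le1$ and $\langle u_m,x_m\rangle-\sigma_S(u_m)=d(x_m,S)$. Then (11) fails for $V=\operatorname{span}\{u_1,u_2,\dots\}$ and every $m$. $\square$

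When enough perturbed problems have solutions, sequences are not needed.

**Corollary 4.1.** Let $X$ have the Radon–Nikodým property, and let $\{\varphi_m\}$ be a scale. Let $f$ be l.s.c., with bounded domain and a minimizer $\bar x$. Suppose that, for each $u$ in a nonmeager set $U\subset X^*$, there is $m=m(u)$ such that
$$\varphi_m(\|x-\bar x\|)\le\|tu\|,\qquad\forall t\in\mathbb R,\ \forall x\in\arg\min(f-tu).$$
Then, for some $m$, $f(x)\ge f(\bar x)+\psi_m(\|x-\bar x\|)$ for all $x$.

**Proof.** Take $\bar x=0$, $f(0)=0$, and $S=\{0\}$. By the Stegall principle (Refs. 18–19), the set $G$ of those $v$ for which $f-v$ attains its minimum is residual in $X^*$. Hence, the set of nonzero $u\in U$ with $qu\in G$ for all rational $q\ne0$ is nonmeager.

For such $u$, $f$ is $\varphi_{m(u)}$-stable on $\mathbb Qu$. Proposition 4.1(a), applied to $\pm u/\|u\|$, and (4) give $u\in\bigcup_mF_m$. So some $F_m$ has an interior point, and (12) follows. $\square$

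The implication (ii) $\Rightarrow$ (i) of Ref. 8, Theorem 1.1, corresponds to a power gauge, $U=X^*$, and $m$ independent of $u$.

**Corollary 4.2.** Let $f$ be l.s.c. on $\mathbb R^n$, and let
$$S=\{x\mid\langle u_i,x\rangle\le\beta_i,\ i=1,\dots,N\},\qquad\|u_i\|=1,$$
be nonempty and bounded. Suppose that $S\subset\operatorname{dom}f$ is the set of minimizers of $f$ on $S+rB_X$, where $r>0$. Let $\varphi$ be a gauge with $\varphi(0+)=0$, and suppose that $\varphi(d(x,S))\le t$ whenever $t>0$, $d(x,S)<r$, and $tu_i\in\partial f(x)$ for some $i$. Then, for $x$ near $S$,
$$f(x)\ge\min_Sf+\psi\big(\max_i[\langle u_i,x\rangle-\beta_i]_+\big).$$

**Proof.** Let $\tilde f$ equal $f$ on $S+rB_X$ and $\infty$ elsewhere. By compactness, there is $\tau>0$ such that, for $0\le t<\tau$, the function $\tilde f-tu_i$ has a minimizer $x$ with $d(x,S)<r$. Then $tu_i\in\partial f(x)$. So $\tilde f$ is $\min\{\varphi,\tau\}$-stable on $\mathbb R_+u_i$. Apply Proposition 4.1(a), noting that $\sigma_S(u_i)\le\beta_i$ and that $\min\{\varphi,\tau\}=\varphi$ near $0$. $\square$

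Thus, at a strict local minimizer in $\mathbb R^n$, an upper-Lipschitz estimate on $n+1$ positively spanning half-lines already gives quadratic growth.

## 5. Conditioning along Subspaces: Convex Case

Let $\Gamma(S)$ be the set of proper l.s.c. convex functions on $X$ whose set of minimizers is $S$. We first turn the sequences of Theorem 3.1 into functions.

**Proposition 5.1.** Let $\{x_j\}\subset X\setminus S$ satisfy (8) and $d(x_j,S)\to0$, and let $a_j>0$ be arbitrary. There is a 1-Lipschitz function $f\in\Gamma(S)$, with $\inf f=0$ and $f(x_j)\le a_j$, which has the following property. For each $V\in\mathcal V_k$, there is $\delta>0$ such that
$$v\in V,\quad\|v\|\le\delta,\quad d(v,\partial f(z_n))\to0\quad\Longrightarrow\quad d(z_n,S)\to0. \tag{13}$$

**Proof.** For $y\in X^*$ with $\|y\|\le1$, put
$$g(y)=\max\Big\{\sigma_S(y),\ \sup_j\,(\langle y,x_j\rangle-a_j)\Big\},$$
and put $g(y)=\infty$ otherwise. This function is convex and weak\*-l.s.c., with $g(0)=0$. Define
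$$f(x)=\sup_y\,(\langle y,x\rangle-g(y)).$$
Then $f$ is convex and 1-Lipschitz, $f^*=g$, $0\le f\le d(\cdot,S)$, and $f(x_j)\le a_j$.

Let $V\in\mathcal V_k$. By (8), there is $\delta\in\,]0,1[$ such that $\delta d_V(x_j)<a_j$ for all $j$. For $v\in V$ with $\|v\|\le\delta$, it follows that
$$\langle v,x_j\rangle-a_j<\sigma_S(v),\qquad\forall j. \tag{14}$$
Hence, $g(v)=\sigma_S(v)$ for these $v$, and $f\ge\delta d_V$. Every $x\notin S$ has $d_V(x)>0$ for some line $V$. Therefore, $f\in\Gamma(S)$.

Fix such a $v$ and an integer $J$. Put $\eta_J=\sup_{j>J}d(x_j,S)$ and
$$G_J=\{y\mid\|y\|<1,\ \langle y,x_j\rangle-a_j<\sigma_S(y),\ \forall j\le J\}.$$
This set is open, because $\sigma_S$ is l.s.c., and it contains $v$ by (14). On $G_J$, the indices $j\le J$ can be omitted from the definition of $g$.

Let $y\in G_J\cap\partial f(z)$, and let $\|u\|\le1$ with $\sigma_S(u)<\infty$. For $j>J$, we have $\langle u,x_j\rangle\le\sigma_S(u)+\eta_J$. Thus, for small $s>0$,
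$$s\langle u,z\rangle\le g(y+su)-g(y)\le s(\sigma_S(u)+\eta_J).$$
It follows that $d(z,S)\le\eta_J$. So the premise of (13) gives $\limsup_nd(z_n,S)\le\eta_J$ for every $J$. Since $\eta_J\to0$, (13) holds. $\square$

We can now state the main result. We write $\psi^*(s)=\sup_{t\ge0}(st-\psi(t))$.

**Theorem 5.1.** Let $S$ be a nonempty closed convex subset of a Banach space $X$, let $k\ge1$, and let $\{\varphi_m\}$ be a scale. For $f\in\Gamma(S)$, consider the following statements:

(i) for some $m$, $f$ is $\psi_m$-conditioned on $X$;

(ii) for some $m$, (2) holds with $\varphi=\varphi_m$;

(iii) for each $V\in\mathcal V_k$, there is $m$ such that $(\partial f)^{-1}$ is asymptotically upper $\varphi_m$-Lipschitz on $V$;

(iv) for each $V\in\mathcal V_k$, there is $m$ such that $f$ is $\varphi_m$-stable on $V$;

(v) for each $V\in\mathcal V_k$, there is $m$ such that $f\ge\inf f+\psi_m\circ d_V$;

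(vi) for each $V\in\mathcal V_k$, there is $m$ such that
$$f^*(v)\le f^*(0)+\sigma_S(v)+\psi_m^*(\|v\|),\qquad\forall v\in V.$$

Then, (i) $\Leftrightarrow$ (ii) $\Rightarrow$ (iii) $\Rightarrow$ (iv) $\Rightarrow$ (v) $\Leftrightarrow$ (vi). Moreover:

(a) Suppose that $k=1$ or that $S$ is bounded. The six statements are equivalent for every $f\in\Gamma(S)$ if and only if $S$ is $k$-cylindrical.

(b) For arbitrary $S$ and $k$, fix one of the statements (iii)–(vi). Every $f\in\Gamma(S)$ satisfying it is, on each bounded set, $\psi_m$-conditioned for some $m$ if and only if $S$ is boundedly $k$-cylindrical.

**Proof.**

(i) $\Rightarrow$ (ii). Let $v\in\partial f(x)$ and $d=d(x,S)$. By (3) and the subgradient inequality,
$$d\,\varphi_{m+1}(d)\le\psi_m(d)\le f(x)-\inf f\le\|v\|\,d.$$

(ii) $\Rightarrow$ (iii). Inequality (2) is the asymptotic property on $X^*$, which restricts to every $V$.

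(ii) $\Rightarrow$ (i) and (iii) $\Rightarrow$ (iv) $\Rightarrow$ (v). These follow from Proposition 4.1.

(v) $\Leftrightarrow$ (vi). Statement (vi) says that
$$f(x)-\inf f\ge\langle v,x\rangle-\sigma_S(v)-\psi_m^*(\|v\|),\qquad\forall x\in X,\ \forall v\in V.$$
As $\psi_m^*$ is nondecreasing, the supremum of the right-hand side over $v\in V$ is
$$\sup_{s\ge0}\,(s\,d_V(x)-\psi_m^*(s))=\psi_m(d_V(x)).$$

Sufficiency in (a) and (b). This is Theorem 4.1, since (v) is its hypothesis.

Necessity in (a) and (b). Suppose that the condition on $S$ fails. Take $\{x_j\}$ from Theorem 3.1, bounded in case (b). Apply Proposition 5.1 with
$$a_j=\tfrac12\psi_j(d(x_j,S)).$$
For every $m$, we have $f(x_m)<\psi_m(d(x_m,S))$. So $f$ is not $\psi_m$-conditioned on $\{x_1,x_2,\dots\}$ for any $m$.

On the other hand, let $V\in\mathcal V_k$, take $\delta$ as in (13), and choose $m$ with $\varphi_m(\infty)\le\delta$. Let $v\in V$ and $d(v,\partial f(z_n))\to0$. If $\|v\|>\delta$, then $\{z_n\}$ satisfies (9) for $\varphi_m$ trivially. If $\|v\|\le\delta$, it does so by (13). Thus, $f$ satisfies (iii), and hence (iv)–(vi). $\square$

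**Remark 5.1.** The equivalence (i) $\Leftrightarrow$ (ii) is that of Ref. 2, Theorem 5.2, written for a scale. Statements (iii) and (vi) weaken items (v) and (iii) of that theorem.

For example, let $S$ be a generalized polyhedron. Asymptotic upper-Lipschitz estimates on the individual lines of $X^*$ give quadratic growth near $S$. Asymptotic Hölder estimates on the individual lines, with unrelated exponents, give a single Hölder error bound near $S$.

For every other closed convex $S$, including a disc in the plane, both assertions fail. By (13), they fail even if, on each line, all sufficiently small perturbations have all their solutions in $S$.

**Remark 5.2.** One case is left open, namely global conditioning when $S$ is unbounded and $k\ge2$. The proof shows that $k$-cylindricity remains necessary and that (6) with $Q=X$ remains sufficient. We do not have an exact criterion there.

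We conclude with what lines still give when $S$ is bounded but otherwise arbitrary.

**Proposition 5.2.** Let $S$ be bounded, and let $f\in\Gamma(S)$ satisfy statement (v) of Theorem 5.1 with $k=1$. Then, there is a dense open set $\Omega\subset X^*$ with the following property. For each $u_0\in\Omega$, there are a neighborhood $W$ of $u_0$ and an index $m'$ such that
$$\varphi_{m'}(d(x,S))\le\|v\|,\qquad\forall v\in\mathbb R_+W,\ \forall x\in(\partial f)^{-1}(v).$$

**Proof.** Assume that $\inf f=0$, and put
$$K_m=\{u\in X^*\mid f(x)\ge\psi_m([\langle u,x\rangle-\sigma_S(u)]_+),\ \forall x\in X\}.$$
These sets are closed, since $\sigma_S$ is continuous. By (v) and (4), they cover $X^*$. By the Baire theorem, the open set $\Omega=\bigcup_m\operatorname{int}K_m\setminus\{0\}$ is dense.

For $u_0\in\Omega$, choose $m$ and $\rho\in\,]0,\|u_0\|/2]$ such that $u_0+2\rho B_{X^*}\subset K_m$. Put $W=u_0+\rho B_{X^*}$. Let $tu\in\partial f(x)$, with $u\in W$, $t\ge0$, and $d=d(x,S)>0$. The subgradient inequality gives
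$$0<f(x)\le ta,\qquad\text{where } a=\langle u,x\rangle-\sigma_S(u).$$
In particular, $a>0$. Choose $w\in B_{X^*}$ with $\langle w,x\rangle-\sigma_S(w)=d$. Since $u+\rho w\in K_m$ and $\sigma_S$ is sublinear,
$$\psi_m(a+\rho d)\le f(x)\le t(a+\rho d).$$
By (3), $t\ge\varphi_{m+1}(\rho d)$. Hence, $\|tu\|\ge\rho\,\varphi_{m+1}(\rho d)$, and (4) provides $m'$. $\square$
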